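# A Cube-Root Law for Endpoint-Weighted Flow Matching in Tail-Risk Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-Weighted Flow Matching (DW-FM) trains a scenario generator with weights attached to data endpoints. We ask how far such weights can reduce regret in CVaR problems at tail level $\alpha$. The decision is the value-at-risk of a continuous loss, alone ($m=1$) or together with a portfolio of $m$ centered Gaussian assets. We consider regular interpolation paths, independent base samples, one regression tuple per observation, and well-specified linear velocity classes that are refined after the sample size tends to infinity.

With vanishing weight strength, the regret of DW-FM relative to sample average approximation diverges under refinement. It also diverges when a fixed weight is used in training and undone at test time, unless that weight has infinite third moment. This moment threshold is sharp. When the weight, coordinates, path and time distribution may all depend on the true law, the best regret ratio lies between
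$$1+c\,\alpha^{1/3}/m\qquad\text{and}\qquad 1+C\,\alpha^{1/3}\log(1/\alpha).$$
Endpoint weighting can therefore take the ratio from infinity to nearly one in a well-specified model, and the exponent $1/3$ is exact.

## 1 Introduction

A scenario generator matters to a stochastic program through the decision it produces. DW-FM, proposed by Xie et al. [1], multiplies each flow-matching loss term by $1+\lambda\|\nabla_s\ell(\hat z,s)\|^2$, evaluated at the data endpoint $s$. Their finite-sample analysis forms one regression tuple from each observation, lets $\lambda\to0$ to remove the resulting bias, and bounds expected regret by $O(n^{-1/4})$. They suggest that curvature may permit faster rates. Their example of a gain from weighting uses a misspecified model, and their experiments concern conditional value-at-risk (CVaR).

This leaves room for improvement. Sample average approximation (SAA) has regret of order $1/n$ with a known constant. Flow matching incurs additional variance because each observation is seen at one random time on one random path. *How close to SAA can decision weighting bring it?*

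We answer this question for a family that contains DW-FM with vanishing weight strength. The family also allows a fixed endpoint weight that is divided out of the generated scenarios, arbitrary regular paths, and matrix-valued path weights. We work at one context, with a well-specified linear class, and take $n\to\infty$ before refining the class. The training design may depend on the true law. This strengthens our lower bounds, and it makes our upper bounds statements about locally optimal designs in the sense of [19].

Our contributions are the following.

- **An exact regret constant.** For convex problems with positive curvature, the limiting constant is the weighted kinetic energy of a process with constant marginals and independent endpoints (Theorem 5.1 and Proposition 5.2).
- **A third-moment threshold.** For the CVaR problems of Section 3, the constant is infinite whenever the endpoint weight has finite third moment. This covers the weight of [1], even after correction. For a scalar loss with bounded density and all moments, the usual Gaussian path admits a finite constant with weights in $L^p$ for any given $p<3$ (Theorem 5.3).
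- **A cube-root law.** For fixed $m$, the best ratio to SAA exceeds one by $\alpha^{1/3}$, up to a logarithmic factor (Theorem 5.4).
- **A universal bound for monotone problems.** Every monotone scalar problem has a design within an absolute constant of SAA (Theorem 5.5).

## 2 Related Work

**Weighted flow matching.** Flow matching learns the conditional mean velocity of a random path [2, 3]. Weighting the data endpoint changes the learned law to an endpoint-tilted one [5]. This is the source of the tilting bias in [1], and related tilts are used for tail-aware fine-tuning [8]. Undoing a tilt by inverse weights is classical in umbrella sampling [6] and quantile simulation [7]. There the gain comes from drawing more tail samples. Our data always come from the original law, and the gain comes from reducing regression noise.

**Statistical efficiency.** Score matching can be inefficient for targets with poor isoperimetry [9], whereas DDPM score matching is efficient in regular parametric families when the noise is integrated out [10]. Mena et al. [12] study the asymptotics of rectified-flow estimators. Closest to our setting, Gao et al. [11, Appendix E] compare one-tuple flow matching with a moment estimator on Gaussian perturbation submodels. We optimize over endpoint weights and paths, for rich classes and a nonsmooth decision loss. Our variance calculation combines the adjoint of [1] with standard arguments for optimal regression weights and functionals of series estimators [13, 14].

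**Least action.** Minimizing energy over processes with constant marginals and a prescribed endpoint coupling is Brenier's relaxation of incompressible flow [15]. In our problem the energy has an endpoint weight, which also determines the marginal law. Our construction uses the factorization of max-self-decomposable laws [16].

## 3 Problem Formulation

We fix a context and omit it from the notation. The scenario $S\in\mathbb R^d$ has law $q$, and the decision is $z\in\mathbb R^m$. The risk is $R(z)=\mathbb E\,\ell(z,S)$, and regret is $R(z)-R(z^\star)$.

**Assumption 3.1 (Convexity and curvature).** The loss is convex in $z$ and measurable in $s$. The risk is finite and satisfies
$$R(z^\star+h)-R(z^\star)=\tfrac12h^\top Hh+o(|h|^2),\qquad H\succ0.$$
There is a measurable subgradient $g(s)\in\partial_z\ell(z^\star,s)$ with $0<\mathbb E|g|^2<\infty$.

Put $f=H^{-1/2}g$, so that $\mathbb Ef=0$. When subgradients are square integrable near $z^\star$, the regret of SAA multiplied by $2n$ converges in law to a variable with mean $\mathbb E|f|^2$ [17]. This number is our benchmark.

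**Definition 3.2 (CVaR problems).** Let $0<\alpha\le1/2$. In $\mathrm{CVaR}_m(\alpha)$, the scenario is $(L,V)\in\mathbb R\times\mathbb R^{m-1}$, the decision is $(\tau,h)$, and the loss is the Rockafellar–Uryasev function [4]
$$\ell=\tau+\alpha^{-1}(L+h^\top V-\tau)_+ .$$
For $m=1$, the variable $L$ has finite mean and a density that is positive and continuous at its upper $\alpha$-quantile $\tau^\star$. For $m\ge2$, the vector $(L,V)$ is standard Gaussian.

The case $m\ge2$ is minimum-CVaR allocation among $m$ centered Gaussian assets under a budget constraint. After scaling, $L$ is the loss of the minimum-variance portfolio and $V$ collects the losses of zero-cost portfolios.

In both cases $z^\star=(\tau^\star,0)$, and $H$ is the identity times the density of $L$ at $\tau^\star$, divided by $\alpha$. Up to a common scale and coordinate signs, neither of which affects any ratio below,
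$$f=(I-\alpha,\;IV),\qquad I=\mathbf 1\{L>\tau^\star\}. \tag{1}$$

**Definition 3.3 (Monotone problems).** A problem satisfying Assumption 3.1 is *monotone* if $d=m=1$, $q$ is atomless, $f$ is monotone, and $q(f=0)=0$. Its *imbalance* is
$$\delta=\min\{\mathbb Ef_+^2,\mathbb Ef_-^2\}/\mathbb Ef^2\in(0,1/2].$$

The problem $\mathrm{CVaR}_1(\alpha)$ is monotone with $\delta=\alpha$.

## 4 Corrected Endpoint Weighting

### 4.1 Training designs

A *design* consists of four choices:

1. A measurable, almost everywhere invertible change of scenario coordinates, which we absorb into $q$ and $\ell$.
2. An endpoint weight $w>0$ with $\mathbb Ew=1$ and $\mathbb Ew^2<\infty$.
3. A rule that draws a path $(S_t)_{t\in[0,1]}$ ending at an observation $S_1$.
4. A positive continuous density $\omega$ on $(0,1)$, from which an independent time $T$ is drawn.

The regression input is $Y=(T,S_T)$, and the label is $\Delta=\dot S_T$. Let $P$ be the joint law when $S_1\sim q$, and let $Q=w(S_1)P$. Unmarked expectations are under $P$. Write $\Omega=(0,1)\times\mathbb R^d$ and
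$$u(Y)=\mathbb E_Q[\Delta\mid Y],\qquad \Sigma(Y)=\mathbb E_Q\big[w(S_1)(\Delta-u)(\Delta-u)^\top\mid Y\big].$$

**Assumption 4.1 (Admissible design).**

(a) Paths are continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$. The base sample $S_0$ is independent of $S_1$.

(b) Under $Q$, $S_t$ has a positive density $p_t$ for $t<1$. Both $p$ and $u$ are smooth on $[0,1)\times\mathbb R^d$. The flow $\Phi_{r,t}$ of $u$ exists for all $r,t\in[0,1)$, and $\mathbb E_Q\int_0^1|u(t,S_t)|\,dt<\infty$.

(c) For every compact $\mathcal K\subset\Omega$, we have $\mathbb E_Q[(1+w)|\Delta|^2;Y\in\mathcal K]<\infty$, and $\Sigma$ is uniformly positive definite on $\mathcal K$.

Condition (c) says that the labels are noisy in every direction. By (a) and (b), the flow transports $p_r$ to $p_t$. The limit $\Phi_{t,1}$ exists almost everywhere and transports $p_t$ to $wq$.

The usual path $S_t=(1-t)S_0+tS_1$ with Gaussian base is admissible when $w\equiv1$ and $q$ is a nondegenerate Gaussian. Appendix A.3 verifies it for further one-dimensional targets.

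### 4.2 Objective and plug-in decision

Let $\mathcal F$ be a finite-dimensional subspace of $C_c^2(\Omega;\mathbb R^d)$, with a basis forming the columns of $\Psi$. The model $v_\theta=u+\Psi\theta$ contains the exact field. From $n$ observations, with one tuple each, we minimize
$$\sum_{i=1}^n\big(1+\lambda_n\gamma(S_{1,i})\big)\,w(S_{1,i})\,\big(v_\theta(Y_i)-\Delta_i\big)^\top W(Y_i)\big(v_\theta(Y_i)-\Delta_i\big). \tag{2}$$
Here $\gamma\ge0$ is bounded and $0\le\lambda_n\to0$. The path weight $W$ is measurable, locally bounded and positive semidefinite, and $\Gamma=\mathbb E_Q[\Psi^\top W\Psi]$ is invertible.

The fitted flow is started from $p_0$. The decision minimizes the expectation of $\ell(z,S)/w(S)$ under the generated law. Thus $w$ is corrected at test time, while $\lambda_n\gamma$ is not. The estimator analyzed in [1, Appendix D] has $w\equiv1$, identity $W$, and $\gamma=\|\nabla_s\ell(\hat z,\cdot)\|^2$, which is bounded for CVaR.

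Define the *regret constant*
$$K(\mathcal F)=\inf_{W,\gamma,(\lambda_n)}\ \lim_{M\to\infty}\ \liminf_{n\to\infty}\ \mathbb E\min\{M,\,2n\,\mathrm{Reg}_n\}.$$
It is a lower bound on $\liminf_n 2n\,\mathbb E\,\mathrm{Reg}_n$ for every estimator of the form (2).

An increasing sequence $(\mathcal F_N)$ is *exhaustive* if every smooth compactly supported field is a $C^1$ limit of fields in $\bigcup_N\mathcal F_N$ supported in a common compact set. Cubic splines on expanding, dyadically refined grids are an example.

## 5 Theoretical Analysis

### 5.1 The regret constant as an action

Transport the corrected gradient backward along the flow:
$$\phi_t=(f/w)\circ\Phi_{t,1},\qquad Z_t=\phi_t(S_t).$$
For $w\equiv1$, this is the first-order adjoint of [1, Appendix C], normalized by $H^{-1/2}$. If $\phi_0\in H^1_{\rm loc}$, define the *action*
$$\mathcal A=\mathbb E_Q\Big[w(S_1)\int_0^1\big|\nabla\phi_t(S_t)\,(\dot S_t-u(t,S_t))\big|^2\,\frac{dt}{\omega(t)}\Big]. \tag{3}$$
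Otherwise set $\mathcal A=\infty$.

**Theorem 5.1.** *Under Assumptions 3.1 and 4.1, $K(\mathcal F_N)\uparrow\mathcal A$ for every exhaustive sequence. For each class, the infimum defining $K$ is attained at $W=\Sigma^{-1}$ and $\lambda_n=0$.*

We call $\kappa=\mathcal A/\mathbb E|f|^2$ the *regret ratio* of the design. The best path weight is the inverse label covariance. Given the design, it does not involve the downstream loss.

**Proposition 5.2.** *Suppose also that $\mathcal A<\infty$, and change time by $t\mapsto\int_0^t\omega$. Then $Z$ has an absolutely continuous version on $[0,1]$. Under $Q$, all $Z_t$ have the same law, $Z_1=f(S_1)/w(S_1)$, and $Z_0$ is independent of $S_1$. Coordinate $j$ contributes*
$$\mathcal A_j=\mathbb E_Q\Big[w\int_0^1(\dot Z^j_t)^2dt\Big]=\mathbb Ef_j^2+\mathbb E_Q\Big[w\int_0^1(\dot Z_t^j-Z_1^j)^2dt\Big] \tag{4}$$
*to the action.*

Hence $\kappa\ge1$. The excess is small only if heavily weighted paths move from near zero to their endpoint at nearly constant speed.

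### 5.2 Which weights give a finite ratio

**Theorem 5.3.**

*(a) In $\mathrm{CVaR}_m(\alpha)$, every admissible design with $\mathbb Ew^3<\infty$ has $\kappa=\infty$.*

*(b) In $\mathrm{CVaR}_1(\alpha)$, suppose that $L$ has a bounded density and all moments. Choose $b>0$ so that the density is bounded below on $[\tau^\star-b,\tau^\star+b]$. For any $a\in(1/3,1/2)$, use the linear path with Gaussian base in the original coordinate, and take*
$$w(s)\propto\max\Big\{1,\Big|\frac{s-\tau^\star}{b}\Big|^{-a}\Big\},\qquad \omega(t)=\tfrac14(1-t)^{-3/4}.$$
*This design is admissible, has $\kappa<\infty$, and satisfies $\mathbb Ew^p<\infty$ for all $p<1/a$.*

Taking $w\equiv1$ in (a) shows that DW-FM with $\lambda_n\to0$ admits no $C/n$ regret bound with $C$ independent of the class. Keeping its weight fixed and correcting it does not help, because that weight is bounded. The weight in (b) is concentrated at the *boundary* of the tail, where it makes $f/w$ continuous.

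The divergence in (a) persists with any fixed number $r$ of conditionally independent tuples per observation. Averaging them leaves at least $1/r$ of the covariance of the estimating equation.

### 5.3 The optimal ratio

Let $\kappa^\star$ be the infimum of $\kappa$ over admissible designs. Throughout, $C$ denotes an absolute constant unless stated otherwise.

**Theorem 5.4 (Cube-root law).** *For every $m\ge1$ and $0<\alpha\le1/2$, the problem $\mathrm{CVaR}_m(\alpha)$ satisfies*
$$1+2^{-10}\,\frac{\alpha^{1/3}}{m}\ \le\ \kappa^\star\ \le\ 1+C\,\alpha^{1/3}\log(1/\alpha).$$

**Theorem 5.5.** *Every monotone problem with imbalance $\delta$ satisfies $\kappa^\star\le1+C\delta^{1/3}\log(1/\delta)$. In particular, $\kappa^\star$ is bounded by an absolute constant over all monotone problems.*

Theorem 5.4 shows that the exponent in Theorem 5.5 cannot be increased.

Informally, the exponent comes from a shortage of space. Tail paths should leave zero immediately and travel at constant speed. Because the law of $Z_t$ is fixed, it must then place mass on small positive values. Since $Z_1=f/w$, those values belong to tail observations with very large weights.

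In our construction, let $\varepsilon$ be the typical departure delay and let $k$ measure the tilted tail mass. Up to logarithms, delay costs $\varepsilon$, the largest weights cost $k/\varepsilon$, and moving other paths out of the way costs $\alpha/k$. These balance at $\varepsilon\asymp\alpha^{1/3}$ and $k\asymp\alpha^{2/3}$. A typical tail observation then has weight of order $\alpha^{-1/3}$.

## 6 Conclusion

For the CVaR problems and asymptotic regime studied here, the regret constant of DW-FM grows without bound as the model is refined. Changing the path or adding path weights does not prevent this. Corrected endpoint weights do, provided they have infinite third moment and are suitably placed. With a matching path they approach SAA as the tail level decreases, with exact exponent $1/3$.

## A Technical Proofs

### A.1 Proof of Theorem 5.1

The function $\phi$ is locally integrable because $\mathbb E_Q|f/w|=\mathbb E|f|$. For a test field $\psi$, define
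$$D_j(\psi)=-\int_0^1\!\!\int\phi_t^j\,\operatorname{div}(p_t\psi_t)\,ds\,dt,\qquad \|\psi\|_*^2=\mathbb E_Q[\psi^\top\Sigma^{-1}\psi].$$

**Step 1: from the field to regret.** In the coordinates $\xi=\Phi_{t,0}(s)$, the field $v_\theta$ becomes $\widetilde\Psi_t\theta$, where
$$\widetilde\Psi_t=(\nabla\Phi_{t,0}\,\Psi_t)\circ\Phi_{0,t}$$
is $C^2$ and compactly supported. Its time-one flow sends $p_0$ to $r_\theta p_0$. The ratio $r_\theta$ is $C^1$ in $(\theta,\xi)$, equals one outside a fixed compact set, and satisfies
$$r_0=1,\qquad \partial_\theta r_\theta|_{\theta=0}=-\int_0^1\frac{\operatorname{div}(p_0\widetilde\Psi_t)}{p_0}\,dt .$$

The generated law is the image of $r_\theta p_0$ under $\Phi_{0,1}$. Its density relative to $wq$ is a conditional expectation of $r_\theta$, hence is uniformly $1+O(|\theta|)$. Let $q_\theta$ be the generated law divided by $w$ and normalized. Then
$$\frac{dq_\theta}{dq}=1+O(|\theta|),\qquad \mathbb E_{q_\theta}f=(1+O(|\theta|))\,G(\theta),\qquad G(\theta):=\int\phi_0\,r_\theta\,p_0 .$$
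The map $G$ is $C^1$ and $G(0)=0$. Changing variables back gives $\nabla G_j(0)^\top\theta=D_j(\Psi\theta)$.

Choose decision coordinates with $H$ equal to the identity, and put $b=\mathbb E_{q_\theta}f$. The remainder $\ell(z^\star+h,s)-\ell(z^\star,s)-f(s)^\top h$ is nonnegative. The uniform density bound therefore shows that the learned risk, minus its value at $z^\star$, equals
$$b^\top h+(1+O(|\theta|))\big(R(z^\star+h)-R(z^\star)\big).$$
If $b=0$, the unique minimizer is $h=0$. Otherwise fix $\eta>0$. On the sphere $|h+b|=\eta|b|$, this expression exceeds its value at $h=-b$ by $(\eta^2/2+o(1))|b|^2$. By convexity, every minimizer lies inside the sphere for small $\theta$. Thus
$$2\,\mathrm{Reg}(\theta)=(1+o(1))|G(\theta)|^2\qquad(\theta\to0). \tag{5}$$

**Step 2: least squares.** Let $\theta_n$ solve the population normal equations for (2). Since $\mathbb E_Q[\Delta-u\mid Y]=0$, we have $\theta_n\to0$. The variables
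$$(1+\lambda_n\gamma)\,w\,\Psi^\top W(\Delta-u-\Psi\theta_n)$$
are centered and converge in $L^2(P)$ to $w\Psi^\top W(\Delta-u)$. The empirical Gram matrix converges in probability to $\Gamma$.

The central limit theorem and the $C^1$ regularity of $G$ imply that $\sqrt n\,(G(\hat\theta)-G(\theta_n))$ converges in law to a centered Gaussian vector $\zeta$. Its coordinate variances are
$$\mathbb E\zeta_j^2=\mathbb E_Q[a_j^\top\Sigma a_j],\qquad a_j=W\Psi\Gamma^{-1}\nabla G_j(0).$$

If $\lambda_n=0$, then $\theta_n=0$, and (5) gives the constant $\mathbb E|\zeta|^2$. In general, pass to subsequences on which $\sqrt nG(\theta_n)$ converges or tends to infinity in norm. Anderson's inequality [18] gives
$$\mathbb E\min\{M,|\zeta+c|^2\}\ge\mathbb E\min\{M,|\zeta|^2\}$$
for every vector $c$. The constant is therefore always at least $\mathbb E|\zeta|^2$.

For $\psi\in\mathcal F$, we have $\mathbb E_Q[a_j^\top\psi]=D_j(\psi)$. Cauchy–Schwarz yields $\mathbb E\zeta_j^2\ge D_j(\psi)^2/\|\psi\|_*^2$. When $W=\Sigma^{-1}$, equality holds at $\psi=\Sigma a_j\in\mathcal F$, or both sides vanish identically. Hence
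$$K(\mathcal F)=\sum_{j=1}^m\ \sup_{\psi\in\mathcal F\setminus\{0\}}\frac{D_j(\psi)^2}{\|\psi\|_*^2}. \tag{6}$$

**Step 3: refinement.** Along an exhaustive sequence, (6) increases to the same expression with the supremum over all smooth test fields. If $\phi_0\in H^1_{\rm loc}$, integration by parts gives $D_j(\psi)=\mathbb E_Q[\psi^\top\nabla\phi^j/\omega]$. Cauchy–Schwarz then bounds the limit by
$$\sum_j\mathbb E_Q\big[(\nabla\phi^j)^\top\Sigma\,\nabla\phi^j/\omega^2\big]=\mathcal A .$$

Conversely, suppose the limit is finite. Because $\Sigma^{-1}$ is locally bounded, test fields are dense in the Hilbert space with norm $\|\cdot\|_*$. Riesz representation gives fields $\bar a_j$ such that $D_j(\psi)=\mathbb E_Q[\bar a_j^\top\psi]$ and the limit equals $\sum_j\mathbb E_Q[\bar a_j^\top\Sigma\bar a_j]$.

By Assumption 4.1(c), $\bar a_j\in L^2_{\rm loc}(\Omega)$. The definition of $D_j$ now says that $\nabla\phi^j=\omega\bar a_j$ in distributions. Thus $\phi_t\in H^1_{\rm loc}$ for almost every $t$. The same holds for $\phi_0=\phi_t\circ\Phi_{0,t}$, and the limit equals $\mathcal A$. ∎

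### A.2 Proof of Proposition 5.2

Work under $Q$, initially in the original time. Put $\xi_t=\Phi_{t,0}(S_t)$. Each $\xi_t$ has law $p_0$, and $Z_t=\phi_0(\xi_t)$ for $t<1$. The law of $Z_t$ is therefore that of $Z_1=f/w$. Also, $Z_0=\phi_0(S_0)$ is independent of $S_1$.

Choose smooth $\phi^{(k)}\to\phi_0$ in $H^1_{\rm loc}$. For $0<a<b<1$ and a ball $B$, Cauchy–Schwarz and Assumption 4.1(c) give
$$\mathbb E_Q\int_a^b\mathbf 1\{\xi_t\in B\}\,|\nabla(\phi^{(k)}-\phi_0)(\xi_t)|\,|\dot\xi_t|\,dt\longrightarrow0.$$
Apply the chain rule to $\phi^{(k)}$ on paths that stay in $B$. Letting $k\to\infty$ and then enlarging $B$ yields
$$Z_b-Z_a=\int_a^b\nabla\phi_t(S_t)(\dot S_t-u)\,dt\qquad\text{almost surely}. \tag{7}$$
Since $\mathcal A<\infty$ and $w>0$, the integrand is almost surely integrable on $(0,1)$.

As $t\downarrow0$, we have $\xi_t\to S_0$. As $t\uparrow1$, we have $\Phi_{t,1}(S_t)\to S_1$ in probability, because
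$$\mathbb E_Q|\Phi_{t,1}(S_t)-S_t|\le\mathbb E_Q\int_t^1|u(r,S_r)|\,dr.$$
In each limit, all the variables have the same law. Lusin's theorem therefore gives convergence in probability after applying any measurable function. Thus (7) extends to both endpoints and defines an absolutely continuous version.

The time change turns (3) into the first expression in (4). For a single coordinate,
$$\int_0^1(\dot Z_t-Z_1)^2dt=\int_0^1\dot Z_t^2\,dt-Z_1^2+2Z_0Z_1 .$$
We have $\mathbb E_Q[wZ_1^2]=\mathbb Ef_j^2$. Independence gives $\mathbb E_Q[wZ_0Z_1]=\mathbb Ef_j\cdot\mathbb E[wf_j]=0$. This proves (4). ∎

### A.3 Proof of Theorem 5.3

**(a)** Suppose that $\mathcal A<\infty$ and $\mathbb Ew^3<\infty$. Let $Z$ be the first coordinate of the process. By (1), $|f_1|$ is bounded away from zero. Constancy of the marginals gives
$$\mathbb E_Q\int_0^1Z_t^{-2}\,dt=\mathbb E_QZ_1^{-2}=\mathbb E[w^3/f_1^2]<\infty .$$
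Also $\int_0^1\dot Z_t^2\,dt<\infty$ almost surely. Hence $\int_0^1|\dot Z_t/Z_t|\,dt<\infty$, so $\log|Z_t|$ stays bounded and $Z$ never changes sign. However, $Z_0$ and $Z_1$ are independent, and each takes both signs with positive probability. This is a contradiction.

**(b)** Constants in this part may depend on $q,a,b$ and $\alpha$. The moment claim is immediate, and $a<1/2$ gives $\mathbb Ew^2<\infty$.

Differentiation under the Gaussian kernel shows that $p$ and $u$ are smooth for $t<1$, and that $\Sigma$ is continuous on $\Omega$. The conditional law of $S_1$ is nondegenerate, so $\Sigma>0$. The flow preserves $F_t(s)$, where $F_t$ is the distribution function of $p_t$, so it does not explode. Finally, $\mathbb E[(w+w^2)(1+\Delta^2)]<\infty$. The design is therefore admissible.

Write $\phi_t=\psi\circ F_t$, where $\psi=(f/w)\circ F_1^{-1}$. The function $f/w$ is absolutely continuous and is constant on each side of $[\tau^\star-b,\tau^\star+b]$. Since $a>1/3$,
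$$\int_0^1\psi'(r)^2dr=\int_{\tau^\star-b}^{\tau^\star+b}\frac{((f/w)')^2}{wq}\,ds\le C\int_{-b}^b|y|^{3a-2}dy<\infty.$$
Substituting $r=F_t(s)$ in (3) gives
$$\mathcal A\le\Big(\int_0^1\psi'^2\Big)\int_0^1\sup_s\big[p_t(s)^2\Sigma(t,s)\big]\frac{dt}{\omega(t)} .$$

We have $\Delta-u=\xi-\mathbb E_Q[\xi\mid S_t]$ for both $\xi=S_1/(1-t)$ and $\xi=-S_0/t$. Consequently,
$$p_t^2\Sigma\le4M_0M_1,\qquad M_j=\sup_s\,p_t(s)\,\mathbb E_Q[w^j(1+\xi^2)\mid S_t=s].$$
For $t\le1/2$, the first choice gives $M_j\le C\,\mathbb E[w^{j+1}(1+S_1^2)]<\infty$.

For $t>1/2$, use the second choice. Let $\sigma=1-t$ and $h(x)=(1+x^2)e^{-x^2/2}$. Then
$$M_j\le C\sup_s\int\big(1+|y-\tau^\star|^{-(j+1)a}\big)\,\sigma^{-1}h\Big(\frac{s-ty}{\sigma}\Big)dy\le C\sigma^{-(j+1)a}.$$
The last bound follows by splitting at $|y-\tau^\star|=\sigma$, since $h$ is bounded and integrable. The remaining time integral is bounded by a constant times $\int_0^1\sigma^{3/4-3a}d\sigma<\infty$. ∎

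### A.4 Proof of the lower bound in Theorem 5.4

We may assume that $\mathcal A<\infty$. Let $Z$ be the first coordinate of the process, scaled so that $f_1=(I-\alpha)/(1-\alpha)$. Then $Z_1>0$ exactly when $I=1$, and in that case $Z_1=1/w$. Moreover,
$$\mathbb Ef_1^2=\frac{\alpha}{1-\alpha},\qquad \mathbb E_Q|Z_t|=\mathbb E|f_1|=2\alpha.$$
Define
$$U=\int_0^1(\dot Z_t-Z_1)^2dt,\qquad \varepsilon=\frac{\mathbb E_Q[wU]}{\alpha},\qquad \nu=\mathbb Ew^2=\mathbb E_Qw\ge1 .$$
We will show that $\varepsilon\ge2^{-8}\alpha^{1/3}$. Write $\mathbb E_1$ for expectation under $P$ conditional on $I=1$.

Since $\int_0^1(\dot Z_t-Z_1)dt=-Z_0$, we have $U\ge Z_0^2$. Independence gives $\varepsilon\alpha\ge\nu\,\mathbb E_QZ_1^2$. Now $\mathbb E_QZ_1^2$ is at least both $\alpha\,\mathbb E_1[1/w]$ and $4\alpha^2$. Therefore
$$\mathbb E_1[1/w]\le\varepsilon/\nu,\qquad \alpha\nu\le\varepsilon/4 .$$
The base sample has the same law under $P$ and $Q$. Using this and the definition of $\varepsilon$,
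$$\mathbb E_1[w^2U]\le\varepsilon,\qquad \mathbb E_1[w|Z_0|]=2\alpha\,\mathbb E_1w\le2\sqrt{\alpha\nu}.$$

If $\varepsilon\ge2^{-8}$, there is nothing to prove. Otherwise
$$t:=\max\{64\varepsilon,\,32\sqrt{\alpha\nu}\}\le1.$$
By Markov's inequality, with conditional probability at least $1/4$ we have simultaneously
$$w\ge\frac{\nu}{4\varepsilon},\qquad w^2U\le4\varepsilon,\qquad w|Z_0|\le8\sqrt{\alpha\nu}.$$
On this event,
$$|wZ_t-t|\le w|Z_0|+\sqrt{t\,w^2U}\le t/2,$$
so $0<Z_t\le2t/w$. Because $Z_t$ and $Z_1$ have the same law under $Q$,
$$\begin{aligned}
\nu&\ge\mathbb E_Q[Z_1^{-1};Z_1>0]=\mathbb E_Q[Z_t^{-1};Z_t>0]\\
&\ge\alpha\,\mathbb E_1[w/Z_t;Z_t>0]\ge\frac{\alpha\nu^2}{128\,\varepsilon^2t}.
\end{aligned}$$
Thus $\alpha\nu\le128\varepsilon^2t$.

If $t=64\varepsilon$, this gives $\alpha\le2^{13}\varepsilon^3$. Otherwise it gives $\sqrt{\alpha\nu}\le2^{12}\varepsilon^2$, and hence $\alpha\le2^{24}\varepsilon^4\le2^{16}\varepsilon^3$. The claim follows in both cases.

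By (4), the first coordinate has relative excess $\varepsilon(1-\alpha)$, and every other coordinate has nonnegative excess. By (1), the first coordinate accounts for a fraction $(1-\alpha)/(m-\alpha)$ of $\mathbb E|f|^2$. Hence
$$\kappa-1\ge\frac{\varepsilon(1-\alpha)^2}{m}\ge2^{-10}\frac{\alpha^{1/3}}m.\qquad∎$$

### A.5 Proof of Theorem 5.5

Fix $0<\varepsilon\le1/10$, and put $k=\varepsilon^2$ and $\Lambda=\log(1/\varepsilon)$. We first construct a path under $Q$. We then choose coordinates and a weight that realize it.

**Step 1: a path with constant marginals.** For $x>0$ and $0<t<1$, define
$$F(x)=\exp\Big(-k\int_x^\infty\frac{e^{-y}}y\,dy\Big),\qquad G_t(x)=\frac{F(x)}{F(x/t)} .$$
Then $F$ is a distribution function on $(0,\infty)$, with $F'(x)=ke^{-x}F(x)/x$. Also,
$$\partial_x\log G_t=\frac{k(e^{-x}-e^{-x/t})}{x}>0,\qquad \partial_t\log G_t=\frac{ke^{-x/t}}t>0. \tag{8}$$
Thus $G_t$ is a distribution function on $[0,\infty)$, with an atom $t^k$ at zero.

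Let $X_0,X_1$ be independent with law $F$, and set
$$B_t=G_t^{-1}(F(X_0)),\qquad X_t=\max\{tX_1,B_t\},\qquad S_t=\log X_t.$$
The process $B_t$ decreases continuously from $X_0$ to zero and is locally Lipschitz on $(0,1)$. The path $X_t$ joins $X_0$ to $X_1$, and
$$Q(X_t\le x)=F(x/t)G_t(x)=F(x).$$
In particular, $S_t$ has a fixed smooth positive density.

The table gives the density and velocity of $X_t$ at $x$ on each branch.

| Branch | Density | Velocity |
|---|---|---|
| $tX_1>B_t$ | $G_t(x)\,\partial_x[F(x/t)]$ | $x/t$ |
| $B_t>tX_1$ | $F(x/t)\,\partial_xG_t(x)$ | $-\partial_tG_t/\partial_xG_t$ |

The total flux is $-\partial_t[F(x/t)G_t(x)]=0$, so $u=0$. Both velocities are bounded on compact subsets of $(0,1)\times(0,\infty)$.

For any $w>0$ with $\mathbb E_Qw<\infty$, the second branch gives
$$\Sigma(t,\log x)\ge\frac{(\partial_tG_t)^2}{x^2F'(x)\,\partial_xG_t}\,\mathbb E_Q[w;X_1<x/t].$$
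The right side is positive and continuous. Assumption 4.1 therefore holds. We sample time with density
$$\omega(t)=1-\varepsilon+\frac{\varepsilon}{2\sqrt{1-t}} .$$

**Step 2: the profile of $f/w$.** Define the increasing function
$$\chi(x)=\begin{cases}-\beta(1-x/\varepsilon)^{3/4},&0<x\le\varepsilon,\\ \varepsilon(x/\varepsilon-1)^{3/4},&\varepsilon\le x\le2\varepsilon,\\ x-\varepsilon,&x\ge2\varepsilon,\end{cases}$$
where $\beta>0$ is chosen so that $\mathbb E_Q\chi(X_1)=0$. Note that $x-\varepsilon\le\chi_+(x)\le x$.

We have $F(\varepsilon/2)\ge0.9$, so $F'(x)\asymp ke^{-x}/x$ for $x\ge\varepsilon/2$. It follows that
$$\mu:=\mathbb E_Q\chi_+(X_1)\asymp k,\qquad \beta\asymp k.$$
Integrating $F'(x)\le ke^{-x}/x$, and using $|\chi|\ge\beta/2$ on $(0,\varepsilon/2]$, gives
$$\begin{gathered}
Q(X_1>\varepsilon)\le Ck\Lambda,\\
\mathbb E_Q[\chi^{-1};X_1>\varepsilon]\le Ck/\varepsilon,\qquad \mathbb E_Q[|\chi|^{-1};X_1<\varepsilon]\le C/k .
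\end{gathered}\tag{9}$$

Let $J(x)=\int_0^x\chi'^2$. Direct integration gives
$$J(\varepsilon)=\frac{9\beta^2}{8\varepsilon},\qquad J(2\varepsilon)-J(\varepsilon)=\frac{9\varepsilon}8.$$
Hence $J(x)\le\chi_+(x)+C\varepsilon$ for every $x$.

**Step 3: energy.** Since $\omega\ge1-\varepsilon$, separating the two branches gives
$$\mathcal E:=\int_0^1\Big(\frac d{dt}\chi(X_t)\Big)^2\frac{dt}{\omega}\le\frac{X_1J(X_1)}{1-\varepsilon}+\mathcal E_0,$$
where
$$\mathcal E_0=\int_{\{t:B_t>0\}}\chi'(B_t)^2\dot B_t^2\,\frac{dt}\omega$$
depends only on $X_0$. Its expectation is
$$\mathbb E_Q\mathcal E_0=\int_0^\infty\chi'(x)^2\int_0^1\frac{(\partial_tG_t)^2}{\partial_xG_t}\,\frac{dt}{\omega}\,dx.$$

In the inner integral, use (8) and $G_t\le1$, and substitute $r=x(1/t-1)$. Since $1-t\le r/x$, we have $1/\omega\le2\min\{1,\sqrt{r/(\varepsilon^2x)}\}$. The inner integral is therefore at most
$$2ke^{-x}\int_0^\infty\frac{e^{-2r}}{1-e^{-r}}\min\Big\{1,\sqrt{\frac r{\varepsilon^2x}}\Big\}dr\le Cke^{-x}\log\Big(2+\frac1{\varepsilon^2x}\Big).$$
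Here we used $e^{-2r}/(1-e^{-r})\le e^{-r}/r$ and split at $r=\varepsilon^2x$.

For $x\ge\varepsilon/2$, the logarithm is at most $C\Lambda$, and $\int\chi'^2e^{-x}dx\le C$. For $x<\varepsilon/2$, we have $\chi'^2\le C$, and the logarithm integrates to at most $C\varepsilon\Lambda$. Thus $\mathbb E_Q\mathcal E_0\le Ck\Lambda$. Since $k=\varepsilon^2$,
$$\mathbb E_Q[\mathcal E\mid X_1=x]\le\bar e(x):=(1+C\varepsilon)\chi_+(x)^2+C\varepsilon\chi_+(x)+C\varepsilon^2\Lambda. \tag{10}$$
Combining this with (9) yields
$$\begin{aligned}
h_+&:=\mu^{-1}\mathbb E_Q[\bar e/\chi;X_1>\varepsilon]\le1+C\varepsilon\Lambda,\\
h_-&:=\mu^{-1}\mathbb E_Q[\bar e/|\chi|;X_1<\varepsilon]\le C\varepsilon^{-2}\Lambda .
\end{aligned}\tag{11}$$

**Step 4: coordinates and weight.** Reverse the signs of $s$ and $z$ as needed, so that $f$ is nondecreasing and $\mathbb Ef_-^2=\delta\,\mathbb Ef^2$. Put $c=\mathbb Ef_+/\mu$.

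The measures $|f|\,dq$ and $c|\chi|\,dF$ are atomless. Each gives mass $\mathbb Ef_+$ to the set where its defining function is positive, and the same mass to the set where it is negative. Let $s\mapsto x(s)$ be the monotone map transporting the first measure to the second. It is invertible almost everywhere and preserves these signs.

Use $\log x(s)$ as the scenario coordinate, and define
$$w(s)=\frac{f(s)}{c\,\chi(x(s))}>0.$$
The image of $w\,dq$ under $x$ is $dF$. Hence $\mathbb Ew=1$, and $X_1$ has law $F$ under $Q$, as Step 1 requires. Moreover, $\phi_t(\log x)=c\chi(x)$, so $\phi_0\in H^1_{\rm loc}$. By (10),
$$\mathcal A=c^2\,\mathbb E_Q[w\mathcal E]\le c^2\,\mathbb E_Q[w\bar e]=c\int|f|\,\frac{\bar e}{\chi^2}\,|\chi|\,dF.$$

On each side of $x=\varepsilon$, the function $|f|$ is nondecreasing with distance from $\varepsilon$, while $\bar e/\chi^2$ is nonincreasing. The measure $|\chi|\,dF/\mu$ is a probability measure on each side. Under it, the means of these functions are $\mathbb Ef_\pm^2/\mathbb Ef_+$ and $h_\pm$. Chebyshev's integral inequality for oppositely monotone functions gives
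$$c^2\,\mathbb E_Q[w\bar e]\le h_+\mathbb Ef_+^2+h_-\mathbb Ef_-^2. \tag{12}$$
Because $\bar e$ is bounded below by a positive constant, (12) also proves that $\mathbb Ew^2=\mathbb E_Qw<\infty$. The design is thus admissible.

Finally, (11) and (12) give
$$\kappa\le1+C\Lambda\big(\varepsilon+\delta\varepsilon^{-2}\big).$$
Taking $\varepsilon=\delta^{1/3}/10$ completes the proof. ∎

### A.6 Proof of the upper bound in Theorem 5.4

The case $m=1$ is Theorem 5.5. For $m\ge2$, apply Appendix A.5 to $L$ and $f_1=I-\alpha$, with $\varepsilon=\alpha^{1/3}/10$. The weight depends only on $L$, so $V$ remains standard Gaussian and independent of $X_1$ under $Q$. By (1),
$$f/w=c\Big(\chi(X_1),\ \frac{\chi_+(X_1)}{1-\alpha}\,V\Big).$$

Let $V_1=V$, draw an independent standard Gaussian $V_0$, and put
$$\begin{gathered}
t_0=\min\Big\{1,\frac{\max(X_0,\varepsilon)}{X_1}\Big\},\qquad \vartheta_t=\frac\pi2\Big[(1-\varepsilon)\min\{t/t_0,1\}+\varepsilon t\Big],\\
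V_t=V_0\cos\vartheta_t+V_1\sin\vartheta_t .
\end{gathered}$$
Conditionally on $(X_0,X_1)$, the vector $V_t$ is standard Gaussian. Its derivative is independent of it, centered, and has covariance $\dot\vartheta_t^2$ times the identity.

The path $(\log X_t,V_t)$ therefore has constant marginals, $u=0$, and block-diagonal $\Sigma$. Almost everywhere,
$$\frac{\pi\varepsilon}2\le\dot\vartheta_t\le\frac\pi2\Big(1+\frac1t\Big).$$
The second branch in Step 1 also shows that $\mathbb E_Q[w\mid X_t]$ is locally bounded below. The design is admissible, and $\phi_0\in H^1_{\rm loc}$.

Each of the last $m-1$ coordinates has action at most
$$\frac{c^2}{(1-\alpha)^2}\,\mathbb E_Q[w(\mathcal E+\mathcal E')],\qquad \mathcal E'=\int_0^1\chi_+(X_t)^2\dot\vartheta_t^2\,\frac{dt}\omega .$$
For $t<t_0$, we have $X_t\le\max(X_0,\varepsilon)$, so $\chi_+(X_t)\le\chi_+(X_0)$. At all times, $X_t\le\max(X_0,X_1)$. Since $1/t_0\le1+X_1/X_0$,
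$$\mathcal E'\le C\chi_+(X_0)^2(1+X_1/X_0)+C\varepsilon^2\chi_+(X_1)^2.$$

Both $\mathbb E_QX_0$ and $\mathbb E_QX_0^2$ are at most $k$. Using $\chi_+(x)\le x$, we obtain
$$\mathbb E_Q[\mathcal E'\mid X_1=x]\le Ck(1+x)+C\varepsilon^2\chi_+(x)^2 .$$
Because $x\le\chi_+(x)+\varepsilon$, the bound (10) holds for $\mathcal E+\mathcal E'$ after increasing $C$.

Equations (11) and (12) now bound each additional coordinate's action by
$$\frac{\alpha(1-\alpha)}{(1-\alpha)^2}\big(1+C\alpha^{1/3}\log(1/\alpha)\big)\le\alpha\big(1+C'\alpha^{1/3}\log(1/\alpha)\big).$$
Each such coordinate has $\mathbb Ef_j^2=\alpha$. Summing over coordinates proves the upper bound, with a constant independent of $m$. ∎

## B Limitations

The results concern an iterated limit at one context, with exact ODE integration and exact optimization under the generated law. We give no finite-sample bound for a growing class and report no experiments. The upper bounds use the true law to choose the design and the path weight, and we do not prove that a pilot estimate suffices. The designs attaining the cube-root bound also change the scenario coordinate and use a nonstandard path.

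The lower bounds apply to weighted least squares with admissible designs and exhaustive classes. They are not information-theoretic bounds on every use of the data, and they do not cover dependent base samples. Regret includes the CVaR threshold, which is the coordinate that drives both lower bounds.

Finally, Theorem 5.4 determines the exponent of $\alpha$. It leaves open the exact logarithmic factor and the dependence on $m$.
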